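# CUT & CACHE: The Cost of Column-Caching Coordinate Descent in Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The BIGQUIC algorithm fits very large sparse Gaussian models by running coordinate descent with only some columns of the current covariance estimate $W$ in memory. It splits the $p$ variables into $k$ clusters, so that a sweep computes at most $p+2c$ columns when $c$ free entries join different clusters. We determine how many columns are needed to make progress on one Newton subproblem. Suppose that the clusters have equal size, the cache holds $M\ge p/k$ columns, $p\ge k^4\log_2k$, and the correlation matrix of $W$ has smallest eigenvalue at least a small fixed constant. Then the best sequence of exact coordinate or block minimizations needs, in the worst case,
$$\Theta\big(p\cdot\min\{\sqrt{1+c/k},\ p/M\}\big)$$
column computations to halve the optimality gap. The lower bound holds for every such sequence, even one chosen with full knowledge of the instance, and a randomized schedule attains it. For $c\le p/(5k)$ and $k\ge6$, the schedule of BIGQUIC can need $\Omega(pc)$ columns, even on a minimum-cut partition.

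## 1 Introduction

Let $S$ be the sample covariance matrix of data from a $p$-dimensional Gaussian distribution. A sparse estimate of the inverse covariance is obtained by solving

$$\min_{X\succ0}\ -\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1. \tag{1}$$

QUIC [4] solves (1) by a Newton method whose directions are found by coordinate descent. Updating entry $(i,j)$ requires columns $i$ and $j$ of the dense matrix $W=X^{-1}$. When $W$ does not fit in memory, BIGQUIC [5] caches some columns and recomputes the others by conjugate gradients, which dominates its running time. To reduce cache misses, it clusters the graph of free entries and updates one block at a time. Related block schemes appear in [6, 10].

The analysis in [5] counts the columns computed in one sweep. It does not bound the number of sweeps or identify the best update sequence. Its Appendices 6.5 and 6.6 observe that blocking can slow convergence, and give empirical evidence that a clustering with few cut entries repairs the damage. Does a good clustering guarantee this? If not, does some other update sequence?

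We answer both questions negatively for exact coordinate and block updates, and we quantify the loss. Under the assumptions in the abstract, cut entries multiply the worst-case cost of the best schedule by $\sqrt{1+c/k}$, until it reaches the cost of ignoring the clusters altogether. With the cache of BIGQUIC, $M=2p/k$, that point is reached at $c=O(k^3)$, a number independent of $p$. On all of these instances, randomized coordinate descent with unlimited memory halves the gap in $O(1)$ sweeps.

The closest earlier work we know is by Tu et al. [11], who show that block Gauss–Seidel with fresh random blocks can be much faster than with any fixed partition. Sun and Ye [9] separate cyclic from randomized coordinate descent. These results treat particular orderings on general quadratics. Our lower bound covers all orderings allowed by the cache, for the Hessian $W\otimes W$ of a sparse, well-clustered model. I/O lower bounds [1, 3] also cover all orderings, but of a prescribed set of operations. Here a full sweep is cheap, and the obstruction is convergence. We borrow the division of a run into phases from Hong and Kung [3]. Our upper bound uses the expected-overapproximation method for randomized coordinate descent [7, 8].

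Section 2 defines the model, Section 3 gives the schedules, and Section 4 states the bounds. The proofs are in the Appendix.

## 2 Difficulties in scheduling updates with a bounded cache

**The Newton subproblem.** Fix an iterate $X\succ0$, and let $W=X^{-1}$ and $G=S-W$. The free set $F$ consists of the unordered pairs $\{i,j\}$, including those with $i=j$, for which $X_{ij}\neq0$ or $|G_{ij}|>\lambda$. The Newton direction minimizes

$$Q(D)=\operatorname{tr}(GD)+\tfrac12\|D\|_W^2+\lambda\|X+D\|_1,\qquad \|D\|_W^2=\operatorname{tr}(WDWD^T), \tag{2}$$

over symmetric $D$ supported on $F$. The *gap* of $D$ is $Q(D)-\min Q$.

A *$(p,k,c,\mu)$-instance* is such a subproblem, together with a partition of the variables into clusters $V_1,\dots,V_k$ of size $p/k$, such that:

- at most $c$ free pairs are *cut*, meaning that they join different clusters;
- $W\succeq\mu\operatorname{diag}(W)$.

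**Column-caching schedules.** A *schedule* with cache size $M$ starts from $D=0$ and an empty cache. It performs two kinds of operations in any order.

- A *load* computes one column of $W$ and puts it in the cache, evicting others so that at most $M$ are held.
- An *update* chooses any set of free pairs whose columns are all cached, and minimizes $Q$ exactly over those entries.

The cost is the number of loads. Updates are free and unlimited in number. With exact columns, the inner solver of QUIC is a schedule with $M=p$. That of BIGQUIC is a schedule with $M=2p/k$, for any number of inner sweeps. We assume throughout that $\max\{2,p/k\}\le M\le p$.

**Difficulty in using the clusters.** Updating uniformly random free pairs halves the expected gap in $O(|F|/\mu^2)$ steps (Appendix 5.1), but may miss the cache at almost every step. Staying in one cluster avoids misses. However, progress may require many clusters to move together, and then even solving a cluster exactly achieves little.

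**Difficulty in bounding all schedules.** A long sequence of updates can overshoot the minimizer of the cached block. It is therefore not enough to show that exact block steps are slow. Our construction uses the $\ell_1$ penalty to obtain a maximum principle that survives arbitrarily many updates.

## 3 Proposed schedules

Both schedules use the same step. Suppose a set of variables is split into groups, and each variable $i$ has a probability $\pi_i>0$, with total at most 1 in each group. A *sample* draws at most one variable from each group, independently across groups, taking $i$ with probability $\pi_i$. A *sampled step* draws two independent samples, loads their columns, and minimizes $Q$ over the free pairs among them.

### 3.1 Sampling within clusters

Let $c(i)$ be the number of cut pairs at variable $i$. Put
$$c_z=\sum_{i\in V_z}c(i),\qquad \ell_z=\lceil\sqrt{1+c_z}\,\rceil .$$
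The variables of $V_z$ with $c(i)>\ell_z$ form one group, with $\pi_i=c(i)/\ell_z^2$. The others are split into as few groups of size at most $\ell_z$ as possible, with $\pi_i=1/\ell_z$.

**Schedule A.** Give cluster $z$ weight $\ell_z^2$ and each cut pair weight 1. Repeatedly draw an item with probability proportional to its weight. For a cluster, take a sampled step in it. For a cut pair, load its two columns and update it.

Thus a cluster with many cut pairs is visited more often, and less of it is loaded on each visit.

### 3.2 Sampling across clusters

**Schedule B.** Let $\ell=\lceil p/\lfloor M/2\rfloor\rceil$. Split all variables into at most $\lfloor M/2\rfloor$ groups of size at most $\ell$, put $\pi_i=1/\ell$, and repeat the sampled step.

## 4 Convergence Analysis

We first bound the cost of the two schedules.

**Theorem 1.** *On any $(p,k,c,\mu)$-instance and for $0<\epsilon\le1/2$, Schedules A and B reduce the expected gap to $\epsilon$ times its initial value using, respectively,*
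$$O\Big(\mu^{-2}\big(p\sqrt{1+c/k}+c\big)\log\tfrac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\mu^{-2}\,\frac{p^2}{M}\log\tfrac1\epsilon\Big)$$
*loads in expectation. The same bounds can be achieved with single-coordinate updates.*

The proof is in Appendix 5.1. Our main result is a matching lower bound. Write
$$\rho=\min\{\sqrt{1+c/k},\ p/M\}.$$

**Theorem 2.** *Suppose $p/k\ge\rho^3\log_2\rho$. There is a $(p,k,c,1/84)$-instance with $O(p\rho\log(2\rho))$ free pairs on which every schedule with cache size $M$ needs $\Omega(p\rho)$ loads to halve the gap.*

The proof is in Appendices 5.2 and 5.3. Since $\rho\le k$, the hypothesis holds whenever $p\ge k^4\log_2k$. It also gives $c\le k\rho^2=O(p\rho)$ when $\rho=\sqrt{1+c/k}$. Under this hypothesis and for fixed $\mu\le1/84$, the worst-case cost of the best schedule is therefore $\Theta(p\rho)$.

On these instances, random single-coordinate updates with a cache of *two* columns use $O(p\rho\log(2\rho))$ loads. The clustering and the large cache together save at most a logarithmic factor.

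Sweeping over whole blocks can be much worse than the optimal schedule.

**Theorem 3.** *Let $k\ge6$ and $18\le c\le p/(5k)$. There is a $(p,k,c,1/84)$-instance with the following properties.*

1. *Its partition is the unique partition into $k$ equal clusters with the fewest cut pairs.*
2. *If each sweep visits every block $V_z\times V_{z'}$ once, in any order and with any number of updates per visit, then $\Omega(c)$ sweeps are needed to halve the gap.*

The proof is in Appendix 5.4. On this instance BIGQUIC computes $\Omega(pc)$ columns, while Schedule A computes $O(p\sqrt{1+c/k})$.

**Scope.** These are worst-case bounds for one subproblem, with unoptimized constants, and they do not contradict the speedups measured in [5]. We do not determine the optimal dependence on $\mu$. Theorem 2 does not cover momentum, over-relaxation or Krylov methods. It also relies on both columns of a pair being cached. Row-wise updates, related to the method of Treister and Turek [10], avoid that requirement at a different memory cost.

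**Proposition 1.** *Let $d_i$ be the number of free pairs at $i$, and suppose $W\succeq\mu\operatorname{diag}(W)$. Exact minimization over uniformly random rows of $D$ reduces the expected gap to a fraction $\epsilon\le1/2$ of its initial value. It uses $O(\mu^{-1}p\log(1/\epsilon))$ linear solves with $X$, with general right-hand sides, and $O(\sum_id_i^2)$ memory.*

The proof is in Appendix 5.5.

## References

[1] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. *Theory of Computing Systems*, 2010.

[2] G. Brito, I. Dumitriu, and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combinatorics, Probability and Computing*, 2022.

[3] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[4] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, and P. Ravikumar. Sparse inverse covariance matrix estimation using quadratic approximation. *NIPS*, 2011.

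[5] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, P. Ravikumar, and R. A. Poldrack. BIG & QUIC: Sparse inverse covariance estimation for a million variables. *NIPS*, 2013.

[6] C. McCarter and S. Kim. Large-scale optimization algorithms for sparse conditional Gaussian graphical models. arXiv:1509.04681, 2015.

[7] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling II: Expected separable overapproximation. *Optimization Methods and Software*, 2016.

[8] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 2014.

[9] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.

[10] E. Treister and J. S. Turek. A block-coordinate descent approach for large-scale sparse inverse covariance estimation. *NIPS*, 2014.

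[11] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, and B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.

## 5 Appendix

### 5.1 Proof of Theorem 1

Rescale the variables so that $W_{ii}=1$. The penalty becomes a weighted $\ell_1$ norm, and we use only its convexity and separability. Write $|v|_W^2=v^TWv$. The triangle inequality gives $|v|_W\le\|v\|_1$ and $\|A\|_W\le\|A\|_1$.

The quantity $\operatorname{tr}(A\Delta B\Delta^T)$ is monotone in each of $A,B\succeq0$. So for symmetric $\Delta$ with rows $\delta_i$,

$$\sum_i|\delta_i|_W^2\le\mu^{-1}\|\Delta\|_W^2,\qquad \|\Delta\|_{\rm Frob}^2\le\mu^{-2}\|\Delta\|_W^2. \tag{3}$$

The first lemma is a form of the standard argument in [7, 8]. We write $\circ$ for the entrywise product.

**Lemma 1.** *Let $Z$ be a random symmetric matrix with entries in $[0,1/\theta]$ and $\mathbb EZ_{ij}=1$ on $F$. Suppose $\mathbb E\|Z\circ\Delta\|_W^2\le\theta^{-1}\|\Delta\|_W^2$ for all symmetric $\Delta$ supported on $F$. Then an update that includes all free pairs in the support of $Z$ multiplies the gap by at most $1-\theta$ in expectation.*

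*Proof.* Let $D+\Delta$ minimize $Q$. The update does at least as well as $D+\theta Z\circ\Delta$. By convexity in each entry, the expected change in the penalty at this point is at most $\theta$ times its change from $D$ to $D+\Delta$. The same holds for the linear and quadratic terms in the expansion of the smooth part at $D$, by the two moment conditions. ∎

If $Z$ is $|F|$ times the indicator of a uniformly random free pair, then $\mathbb E\|Z\circ\Delta\|_W^2\le2|F|\,\|\Delta\|_{\rm Frob}^2$. So $\theta=\mu^2/(2|F|)$ works, as claimed in Section 2. Applied inside a cached block, this shows that finitely many single-coordinate updates achieve half of the block's decrease in expectation. It therefore suffices to analyze block updates.

**Lemma 2.** *For a sample from a set $V$, let $\xi_i=1/\pi_i$ if $i$ is drawn and $\xi_i=0$ otherwise. Let $\xi'$ be an independent copy, $Z=(\xi\xi'^T+\xi'\xi^T)/2$, and $\Pi=\operatorname{diag}(1/\pi_i)_{i\in V}$. For symmetric $\Delta$ supported on $V\times V$,*
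$$\mathbb E\|Z\circ\Delta\|_W^2\le\operatorname{tr}\big((W+\Pi)\Delta(W+\Pi)\Delta\big).$$

*Proof.* The matrix $Z\circ\Delta$ is the symmetric part of $\operatorname{diag}(\xi)\Delta\operatorname{diag}(\xi')$, and symmetrizing does not increase the norm. Hence the left side is at most $\operatorname{tr}(U\Delta U\Delta)$, where $U=\mathbb E[\operatorname{diag}(\xi)W\operatorname{diag}(\xi)]$. On $V\times V$, $U$ is obtained from $W+\Pi$ by subtracting the principal blocks of $W$ on the groups. These blocks are positive semidefinite. ∎

For Schedule B we have $W+\Pi\preceq(1+\ell/\mu)W$, so Lemma 1 applies with $\theta=(1+\ell/\mu)^{-2}$. Each step uses at most $M$ loads and $\ell=O(p/M)$. This gives the second bound.

For Schedule A we use the Markov property of $W$.

**Lemma 3.** *$W\succeq\mu\bigoplus_z\ell_z^{-2}W_{V_zV_z}$.*

*Proof.* Let $y\sim\mathcal N(0,W)$. Let $B_z$ be the set of endpoints of cut pairs in $V_z$, and let $B=\bigcup_zB_z$. All nonzero entries of $X$ are free. So the clusters are independent given $y_B$, and the conditional mean of $y_{V_z}$ depends only on $y_{B_z}$.

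For any $v$ we can therefore write $v_{V_z}^Ty_{V_z}=\alpha_z^Ty_{B_z}+\varepsilon_z$, with the $\varepsilon_z$ independent of one another and of $y_B$. Then
$$v^TWv\ge\sum_z\big(\operatorname{Var}\varepsilon_z+\mu\|\alpha_z\|_2^2\big),\qquad \operatorname{Var}(v_{V_z}^Ty_{V_z})\le\operatorname{Var}\varepsilon_z+|B_z|\,\|\alpha_z\|_2^2 .$$
The claim follows from $\mu\le1$ and $\max\{1,|B_z|\}\le\ell_z^2$. ∎

Let $\Delta$ be symmetric and supported on $F$. Split each row as $\delta_i=\delta_i^{\rm in}+\delta_i^{\rm cut}$. Let $\Delta_z$ keep the rows in $V_z$, and let $\Delta_{zz}$ keep the block $V_z\times V_z$. Put $C_z=\sum_{i\in V_z}\|\delta_i^{\rm cut}\|_2^2$.

The matrix $\Delta_z-\Delta_{zz}$ has at most $c_z$ nonzero entries, and $\delta_i^{\rm cut}$ has at most $c(i)$. Hence
$$\|\Delta_{zz}\|_W^2\le2\|\Delta_z\|_W^2+2c_zC_z,\qquad |\delta_i^{\rm in}|_W^2\le2|\delta_i|_W^2+2c(i)\|\delta_i^{\rm cut}\|_2^2 .$$
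Let $Z_z$ be the matrix of Lemma 2 for cluster $z$. Our probabilities satisfy $1/\pi_i\le\ell_z$ and $c(i)/\pi_i\le\ell_z^2$, so
$$\begin{aligned}\ell_z^{-2}\,\mathbb E\|Z_z\circ\Delta\|_W^2&\le\ell_z^{-2}\Big(\|\Delta_{zz}\|_W^2+2\sum_{i\in V_z}\pi_i^{-1}|\delta_i^{\rm in}|_W^2\Big)+\|\Delta_{zz}\|_{\rm Frob}^2\\&\le2\ell_z^{-2}\|\Delta_z\|_W^2+4\sum_{i\in V_z}|\delta_i|_W^2+6C_z+\|\Delta_{zz}\|_{\rm Frob}^2 .\end{aligned}$$

Let $\omega=O(k+c)$ be the total weight in Schedule A. Set $Z=\omega\ell_z^{-2}Z_z$ when cluster $z$ is drawn. When a cut pair is drawn, let $Z$ be $\omega$ times its indicator. The entries of $Z$ are at most $\omega$ and have mean 1 on $F$.

The cut pairs contribute at most $2\omega\sum_zC_z$ to $\mathbb E\|Z\circ\Delta\|_W^2$. Lemma 3 gives $\sum_z\ell_z^{-2}\|\Delta_z\|_W^2\le\mu^{-1}\|\Delta\|_W^2$. Together with (3),
$$\mathbb E\|Z\circ\Delta\|_W^2\le\omega\,(6\mu^{-1}+8\mu^{-2})\,\|\Delta\|_W^2 .$$
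So Lemma 1 applies with $\theta=\mu^2/(14\omega)$.

A step in cluster $z$ loads at most $2p/(k\ell_z)+4$ columns, all in $V_z$. The expected cost per step is thus at most $4+2p\sum_z\ell_z/(k\omega)$. Since $\sum_zc_z\le2c$, concavity gives $\sum_z\ell_z=O(k\sqrt{1+c/k})$. Multiplying by $O(\theta^{-1}\log(1/\epsilon))$ steps proves the first bound. ∎

### 5.2 A family of hard instances

Each cluster will carry two hidden factors, $\phi_z$ and $\psi_z$, and a signed sum of the products $\phi_z\psi_z$ over all clusters will nearly vanish. This makes it cheap to move all clusters together and expensive to move a few of them.

#### 5.2.1 The covariance matrix

Let $K\ge6$ be even. Fix a simple 3-regular bipartite graph on $\{1,\dots,K\}$, with adjacency $\sim$, sides $\sigma_z=\pm1$ and Laplacian $\mathcal L$. We choose it so that the second smallest eigenvalue of $\mathcal L$ is at least an absolute constant $\gamma\in(0,1]$. This is possible because a random such graph has second largest adjacency eigenvalue at most $2\sqrt2+o(1)$ with probability tending to one [2]. For the finitely many remaining sizes, any connected one will do.

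Take positive integers $b,m,h$, and put $n=mh$ and $a=h^{-1/2}$. Let $\mathcal R$ be a bipartite graph with $n$ vertices on each side, $N$ edges, and sum of squared degrees $P$. We require

$$m\ge b,\qquad N\ge bh^2/2,\qquad P\le32N^2/n. \tag{4}$$

Let $\phi_1,\dots,\phi_K$ be independent hidden standard normal variables. Cluster $z$ contains the variables below, where each "noise" is a fresh independent standard normal.

| Variables | Number | Definition |
|---|---|---|
| ports | $b$ | $\phi_z+\text{noise}$ |
| copies | $3b$ | $\text{port}+\text{noise}$, one for each port of each $z'\sim z$ |
| left hubs | $m$ | $\phi_z+\text{noise}$ |
| right hubs | $m$ | $\psi_z+\text{noise}$ |
| left and right leaves | $n$ each | $a\cdot\text{hub}+\text{noise}$, with $h$ leaves per hub |

The second hidden factor is
$$\psi_z=b^{-1}\,(\text{sum of the copies in cluster }z)+b^{-1/2}\,\text{noise}.$$
Thus $\operatorname{Var}\psi_z=3+7/b$, and $\operatorname{Cov}(\phi_z,\psi_{z'})$ is 1 if $z\sim z'$ and 0 otherwise. Pad with independent standard normal variables to obtain $k\ge K$ clusters of size $p/k$. Let $W$ be the covariance of all non-hidden variables, and let $X=W^{-1}$.

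**Lemma 4.** *We have $W\succeq\operatorname{diag}(W)/84$. Off the diagonal, $X$ is supported on the port–copy pairs, the hub–leaf pairs, and two cliques of size at most $m+3b$ in each cluster. Only the $3Kb$ port–copy pairs are cut.*

*Proof.* The form $y^TXy$ is the minimum, over the hidden variables, of the sum of the squares of the $\phi_z$ and of all the noises. No square involves two hidden variables. Eliminating $\phi_z$ creates a clique on the ports and left hubs of $z$. Eliminating $\psi_z$ creates one on its copies and right hubs. This gives the support.

Setting the hidden variables to zero and using Cauchy–Schwarz bounds the form by a diagonal one. Its coefficients are 7 on ports, 5 on copies, $1+2a^2h=3$ on hubs, 2 on leaves and 1 on padding. Hence $W\succeq I/7$. All variances are at most 12. ∎

Give *type* $\sigma_z$ to the ports, left hubs and left leaves of cluster $z$. Give type $-\sigma_z$ to its copies, right hubs and right leaves, and type $+1$ to the padding. Since the graph on the clusters is bipartite, the two types are independent. So $W$ and $X$ are block diagonal with respect to type.

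#### 5.2.2 The Newton subproblem

In each of the $K$ clusters, place a copy of $\mathcal R$ between the left and right leaves, and call its edges *active pairs*. Each active pair joins the two types. Define $G$ by

- $G_{ij}=-\lambda\operatorname{sign}X_{ij}$ on the support of $X$;
- $G_{ij}=-\sigma_z(\lambda+\tau a^2)$ on the active pairs of cluster $z$;
- $G_{ij}=0$ elsewhere.

For small $\lambda$ and $0<\tau\le\lambda$, the matrix $S=W+G$ is positive definite. The free set consists of the support of $X$ and the active pairs.

Since $W$ is block diagonal, $Q$ splits into a function of the same-type entries and a function of the active entries. The first is minimized at zero, so those entries never move. For an active pair $e=(i,j)$ in cluster $z$, with $i$ the left leaf, write $D_{ij}=\tau\sigma_zx_e$. Then $Q(D)-Q(0)=2\tau^2q(x)$, where

$$q(x)=\tfrac12x^THx-a^2\sum_ex_e+\frac\lambda\tau\sum_e(|x_e|-x_e).$$

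For $e'=(i',j')$ in cluster $z'$, the Hessian entry is $H_{ee'}=\sigma_z\sigma_{z'}(W_{ii'}W_{jj'}+W_{ij'}W_{ji'})$. When $z\ne z'$, this is $-a^4$ if $z\sim z'$ and 0 otherwise. When $z=z'$, it is
$$\big(1_{i=i'}+a^2(1+\eta)\big)\big(1_{j=j'}+a^2(3+7/b+\eta')\big),$$
where $\eta$ indicates that $i,i'$ share a hub, and $\eta'$ does the same for $j,j'$. Consequently

$$H_{ee'}=a^4\mathcal L_{zz'}+1_{z=z'}E_{ee'},\qquad E_{ee'}\ge0,\qquad E_{ee}\ge1. \tag{5}$$

Define the *level* of cluster $z$ as $v_z=a^2\sum_{e\text{ in }z}x_e$.

**Lemma 5.** *We have $\min q\le-Kb/1426$, and $-q(x)\le\sum_zv_z$ for all $x$. In particular, halving the gap requires $\sum_zv_z\ge Kb/3000$.*

*Proof.* The second inequality is immediate. For the first, at most $P$ ordered pairs of edges of $\mathcal R$ share a leaf, counted with multiplicity. By Cauchy–Schwarz, at most $hP$ share a hub. Expanding $E$ and using (4) and $a^2n=m$ gives
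$$\mathbf 1^TE\mathbf 1\le N+22a^2P+\frac{7a^4N^2}{b}\le a^4N^2\Big(\frac2b+\frac{704}m+\frac7b\Big)\le\frac{713\,a^4N^2}{b}.$$
On constant vectors $x\ge0$ the Laplacian term of (5) vanishes. The best such vector has $q(x)=-Ka^4N^2/(2\cdot\mathbf 1^TE\mathbf 1)$. ∎

The next lemma is the maximum principle.

**Lemma 6.** *If $\tau$ is small enough, every schedule keeps $x\ge0$. Moreover, if an update includes the active pair $e$ of cluster $z$ and leaves $x_e>0$, then immediately afterwards*

$$x_e\le a^2\big(1-(\mathcal Lv)_z\big). \tag{6}$$

*Proof.* Updates do not increase $q$. So $x$ stays in $\{x:\tfrac12x^THx\le a^2\mathbf 1^Tx\}$, a bounded set that does not depend on $\tau$. An updated coordinate with $x_e<0$ would satisfy $(Hx)_e=a^2+2\lambda/\tau$, which is impossible for small $\tau$.

An updated coordinate with $x_e>0$ satisfies $(Hx)_e=a^2$. By (5) and $x\ge0$, we also have $(Hx)_e\ge a^2(\mathcal Lv)_z+x_e$. ∎

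### 5.3 Proof of Theorem 2

Let $L=\lfloor2^{-15}\rho\rfloor$, and let $L_0\ge174$ be a sufficiently large absolute constant.

If $L<L_0$, take $X=S=I$ and $\lambda=1/2$. The subproblem consists of $p$ identical independent scalar problems. Halving the gap needs at least $p/2=\Omega(p\rho)$ loads.

From now on assume $L\ge L_0$. Put $K=2\lfloor k/2\rfloor$ and $g=\lceil\log_2L\rceil$. Let $r$ be the largest integer with $8Lgr^2\le p/k$. The hypothesis of the theorem gives $r\ge L$. Set
$$b=L^2,\qquad m=Lr,\qquad h=gr,\qquad \nu=\lfloor gr^2/32\rfloor .$$
Then $n=Lgr^2\ge p/(32k)$ and $\nu\ge n/(64L)$. A cluster has $2n+2m+4b\le8n\le p/k$ variables before padding, and $3Kb\le c$.

**Lemma 7.** *There is a graph $\mathcal R$ satisfying (4), with $N\le3nLg$, in which any $\nu$ left and $\nu$ right vertices span at most $h^2/4$ edges.*

*Proof.* Include each edge independently with probability $r^{-2}$. The mean degree is $d=Lg$, and $\mathbb EN=nd=bh^2$. By Chebyshev's inequality, $N\ge nd/2$ except with probability at most $4/(nd)$. Since $\mathbb EP\le4nd^2$, we have $P\le8nd^2$ with probability at least $1/2$. These two events imply (4) and $N\le\sqrt{nP}\le3nd$.

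Two fixed sets of size $\nu$ span at most $h^2/1024$ edges in expectation. A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So the sets span more than $h^2/4\ge8g\nu$ edges with probability at most $2^{-8g\nu}$. The number of choices of the two sets is at most
$$(\mathrm en/\nu)^{2\nu}\le(64\mathrm eL)^{2\nu}\le2^{4g\nu}.$$
The failure probabilities therefore sum to less than 1. ∎

With this graph, Lemma 4 gives a $(p,k,c,1/84)$-instance. It has $O(p+K(N+m^2))=O(pL\log L)$ free pairs.

**Phases.** Put $M_0=\lfloor K\nu/4\rfloor$, so that $M_0\ge2^{-15}p/L\ge M$. Divide any schedule into consecutive phases of $M_0$ loads each, the last possibly shorter. At most $2M_0\le K\nu/2$ distinct columns are cached during one phase.

Call one of the $K$ clusters *light* in a phase if at most $\nu$ of these columns belong to it. At least $K/2$ clusters are light. By Lemma 7, at most $h^2/4=1/(4a^4)$ distinct active pairs of a light cluster are updated during the phase.

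Levels can fall as well as rise, so we follow their running maxima. Let $u_z$ and $u_z'$ be the largest values that $v_z$ has taken up to the start and up to the end of a given phase. Put $\delta=u'-u\ge0$.

**Lemma 8.** *If $\delta_z>0$, then $1-(\mathcal Lu')_z\ge0$. If in addition $z$ is light, then $1-(\mathcal Lu')_z\ge\delta_z$.*

*Proof.* Let $t_1$ be the first moment at which $v_z=u_z'$. The update ending at $t_1$ raised $v_z$, so it left one of its coordinates in cluster $z$ positive. By (6), at that moment
$$3u_z'\le1+\sum_{z'\sim z}v_{z'}\le1+\sum_{z'\sim z}u'_{z'} .$$
This is the first claim.

Now suppose $z$ is light. Let $t_0$ be the last moment of the phase before $t_1$ at which $v_z\le u_z$. It exists because this inequality holds at the start of the phase. Put
$$Y=1+\sum_{z'\sim z}u'_{z'}-3u_z=1-(\mathcal Lu')_z+3\delta_z>0 .$$
After each update between $t_0$ and $t_1$ we have $v_z>u_z$. By (6), every active pair of cluster $z$ included in such an update ends it with $x_e\le a^2Y$.

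There are at most $1/(4a^4)$ such pairs, and each had $x_e\ge0$ at time $t_0$. The other pairs of the cluster do not change. Hence
$$\delta_z\le v_z(t_1)-v_z(t_0)\le Y/4,$$
which rearranges to the second claim. ∎

**A potential for the running maxima.** Let $\Phi(u)=\mathbf 1^Tu-\tfrac12u^T\mathcal Lu$. By Lemma 8,

$$\Phi(u')-\Phi(u)=\delta^T(\mathbf 1-\mathcal Lu')+\tfrac12\delta^T\mathcal L\delta\ \ge\sum_{z\text{ light}}\delta_z^2+\tfrac12\delta^T\mathcal L\delta. \tag{7}$$

Write $\delta=\bar\delta\mathbf 1+\delta^\perp$ with $\delta^\perp\perp\mathbf 1$. Summing $\bar\delta^2\le2\delta_z^2+2(\delta_z^\perp)^2$ over the light clusters gives
$$K\bar\delta^2\le4\sum_{z\text{ light}}\delta_z^2+4\|\delta^\perp\|_2^2 .$$
Also $\gamma\|\delta^\perp\|_2^2\le\delta^T\mathcal L\delta$. Combining these with (7),
$$(\mathbf 1^T\delta)^2=K^2\bar\delta^2\le\frac{8K}{\gamma}\big(\Phi(u')-\Phi(u)\big).$$

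Let $U$ be the vector of running maxima after $T$ phases. Summing over the phases and applying Cauchy–Schwarz,
$$(\mathbf 1^TU)^2\le\frac{8KT}{\gamma}\,\Phi(U)\le\frac{8KT}{\gamma}\,\mathbf 1^TU .$$
Thus $\sum_zv_z\le8KT/\gamma$ throughout the first $T$ phases. By Lemma 5, halving the gap requires $T\ge\gamma L^2/24000$. For $L_0$ large enough, the number of loads is at least
$$(T-1)M_0=\Omega(L^2\cdot p/L)=\Omega(p\rho).\qquad∎$$

### 5.4 Proof of Theorem 3

Use the construction of Appendix 5.2 with
$$K=6,\qquad b=\lfloor c/18\rfloor,\qquad h=1,\qquad m=n=c+1,$$
and let $\mathcal R$ be a perfect matching. Condition (4) holds and at most $18b\le c$ pairs are cut. A cluster has $4m+4b\le5c\le p/k$ variables before padding.

**The partition is optimal.** In each cluster consisting only of padding, designate any $m$ variables as hubs. Consider all pairs that join a hub to another variable of the same cluster and type. On those that are not yet free, set $G_{ij}=\lambda+\tau'$ with $0<\tau'\le\lambda$, which makes them free. The matrix $S$ is still positive definite if $\lambda$ was chosen small enough.

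Within a cluster, each type that is present has more than $m$ variables, and $m$ of them are joined to all the others. Its free graph is therefore $m$-edge-connected. When both types are present, they are joined by $m$ active pairs. So the free graph of every cluster is $m$-edge-connected. Any other partition into $k$ equal parts splits a cluster, and hence cuts at least $m>c$ free pairs.

The new pairs do not affect $x$, because they join variables of the same type. The total decrease available on same-type pairs tends to zero with $\tau'$. Since $2\cdot1426<3000$, for small $\tau'$ halving the gap still requires $\sum_zv_z\ge Kb/3000$.

**Sweeps are slow.** Off-diagonal blocks contain no active pairs, and a visit to $V_z\times V_z$ changes no level other than $v_z$. By (6), any update that raises $v_z$ leaves
$$v_z\le\tfrac13+\tfrac13\sum_{z'\sim z}v_{z'} .$$
So one visit raises $\max_zv_z$ by at most $1/3$, and one sweep raises it by at most 2. At least $b/6000=\Omega(c)$ sweeps are needed. ∎

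### 5.5 Proof of Proposition 1

Normalize $W$ as in Appendix 5.1. For a uniformly random index $i$, let $Z=\frac p2(\mathbf e_i\mathbf 1^T+\mathbf 1\mathbf e_i^T)$. Then $Z\circ\Delta$ is the symmetric part of $p\,\mathbf e_i\delta_i^T$. By (3),
$$\mathbb E\|Z\circ\Delta\|_W^2\le p\sum_i|\delta_i|_W^2\le(p/\mu)\|\Delta\|_W^2 .$$
So Lemma 1 applies with $\theta=\mu/p$.

The gradient on row $i$ needs $\mathbf w_i=W\mathbf e_i$ and $W(D\mathbf w_i)$, which cost two solves. The Hessian on that row needs only $\mathbf w_i$ and the entries $W_{jj'}$ for which $\{i,j\}$ and $\{i,j'\}$ are both free. There are at most $\sum_id_i^2$ such entries over all rows, and one initial pass over the $p$ columns collects them. ∎
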